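# A subspace limited memory BFGS algorithm with reduced correction pairs can fail on a strongly convex quadratic

Claude

*Autonomous unpublished manuscript*

**Abstract**

The active set limited memory BFGS algorithm of Xiao and Wei is analyzed under uniform eigenvalue bounds on its matrices, and is implemented with correction pairs reduced to the free variables. We show that for this version the eigenvalue assumption cannot be removed, even for strongly convex quadratics. We use the published parameter values, exact arithmetic, and no limit on the number of backtracking steps. For every memory size $m\ge5$, we construct a problem in four variables and a starting point from which the iterates converge to a nonstationary point. The set of free variables is estimated correctly at every iteration, and every correction pair has positive curvature.

*Keywords:* Bound constrained problem; Limited memory method; Reduced correction pair; Backtracking line search; Counterexample

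## 1. Introduction

We consider the problem

$$\min f(x)\quad\text{s.t. } l\le x\le u, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is a strongly convex quadratic and the bounds are finite.

Methods in the tradition of Bertsekas [2] estimate the active variables, scale the gradient in the remaining ones, and search along a projected path. Ni and Yuan [10] used a limited memory BFGS (L-BFGS) matrix for the scaling. Xiao and Wei [11] combined this idea with the active set estimate of Facchinei, Júdice and Soares [6]. Their convergence theorem assumes that the eigenvalues of the reduced matrices stay in a fixed compact subset of $(0,\infty)$.

For strongly convex objectives one expects this assumption to be unnecessary. Without bounds, BFGS with backtracking converges [3], and the L-BFGS matrices satisfy the assumption automatically [8]. The latter argument also covers the matrices of [11] when they are built from full correction pairs. The implementation in [11], however, restricts the pairs to the free variables, as does the projected BFGS method of Kelley [7]. It clears the memory whenever a reduced pair has nonpositive curvature.

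The counterexamples for BFGS-type methods that we know of rely on a difficult objective. Those of Dai [4], Mascarenhas [9] and Diao [5] are nonconvex. Asl and Overton [1] treat scaled memoryless BFGS on a nonsmooth convex function. The closest example is that of Xie [12], in which BFGS converges to a nonoptimal point of a nonsmooth strongly convex function, along a cycle that repeats on shrinking scales. A quadratic with a fixed backtracking rule leaves little freedom for such constructions, since finitely many numbers determine all the gradients and steplengths.

In this paper we show that the reduced pair version of [11] can fail on such a quadratic. The result holds in exact arithmetic with unrestricted backtracking, for the published parameters and every memory size $m\ge5$. This includes the value $m=5$ used in the experiments of [11]. The solution is strictly complementary, its free variables are identified at every iteration, and the basic matrix is the exact inverse of the reduced Hessian.

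The failure comes from the way the active variables move. Such a variable covers only the fraction $\alpha_k$ of the distance to its bound. This motion enters the reduced gradient difference but not the reduced step. We use it to produce, at every second iteration, a pair whose curvature is positive but very small. These pairs keep the matrix nearly singular in the direction in which progress is needed. A slow rotation of the search direction keeps the unit step unacceptable, so the variable never reaches its bound.

Section 2 states the algorithm and derives formulas for its search direction. Section 3 constructs the example, and Section 4 discusses the scope of the result.

**Notation.** We write $g^k=\nabla f(x^k)$, $s^k=x^{k+1}-x^k$ and $y^k=g^{k+1}-g^k$. A bar denotes restriction to the free variables, and $[\cdot]^+$ is the projection onto the box.

## 2. Algorithm

With the constants of [11], the estimates at a feasible point $x^k$ are

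$$L^k=\{i:x_i^k\le l_i+10^{-5}g_i^k\},\qquad U^k=\{i:x_i^k\ge u_i+10^{-5}g_i^k\}, \tag{2.1}$$

and $F^k$ consists of the remaining indices. The search direction is

$$d_i^k=l_i-x_i^k\ \ (i\in L^k),\qquad d_i^k=u_i-x_i^k\ \ (i\in U^k),\qquad \bar d^k=-\bar H^k\bar g^k. \tag{2.2}$$

The matrix $\bar H^k$ is obtained from the identity by applying the update

$$H\mapsto\Big(I-\frac{\bar s\bar y^T}{\bar y^T\bar s}\Big)H\Big(I-\frac{\bar y\bar s^T}{\bar y^T\bar s}\Big)+\frac{\bar s\bar s^T}{\bar y^T\bar s} \tag{2.3}$$

with the stored pairs, oldest first. This is the recursion of [11, Algorithm 2.1]. In our example $F^k$ never changes, so it does not matter which iteration's free set is used to reduce a pair.

**Algorithm 2.1** (PAL-BFGS of [11] with reduced pairs)

- *Step 0.* Take a feasible $x^0$ and an empty memory. Set $k=0$.
- *Step 1.* Form the sets (2.1) and the direction (2.2). Stop if $d^k=0$.
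- *Step 2.* Let $\alpha_k$ be the first of $1,10^{-1},10^{-2},\dots$ that satisfies
$$f([x^k+\alpha d^k]^+)\le f(x^k)+0.1\,\alpha\,(g^k)^Td^k, \tag{2.4}$$
and put $x^{k+1}=[x^k+\alpha_kd^k]^+$.
- *Step 3.* If $(\bar y^k)^T\bar s^k>0$, store this pair and keep the latest $m$ pairs. Otherwise clear the memory.
- *Step 4.* Increase $k$ and return to Step 1.

The test in [11] uses the initial derivative of $f$ along the projected path. This equals $(g^k)^Td^k$ when the free variables are strictly between their bounds, as they will be here.

With two free variables the direction has a simple description. For a pair with $s_2^k\ne0$, put

$$\nu_k=\frac{s_1^k}{s_2^k},\qquad Y_k=\frac{y_1^k}{s_2^k},\qquad \kappa_k=\frac{(\bar y^k)^T\bar s^k}{(s_2^k)^2},\qquad n_k=(1,-\nu_k)^T,$$

and for consecutive pairs put

$$\Delta_k=\nu_k-\nu_{k-1},\qquad r_k=1+Y_{k-1}\Delta_k/\kappa_{k-1}.$$

Let $H_{i,k}$ be the matrix built from the identity with pairs $i,\dots,k$. Define

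$$\psi_{i,k}=n_k^TH_{i,k}n_k,\qquad \psi_k=\psi_{\max\{0,k-m\},\,k-1}.$$

**Lemma 2.1.** *Suppose that the free set is always $\{1,2\}$, and that all pairs involved have $s_2^i\neq0$ and $\kappa_i>0$. Then*

$$\psi_{i,i}=1+\nu_i^2,\qquad \psi_{i,k}=\Delta_k^2/\kappa_{k-1}+r_k^2\,\psi_{i,k-1}\quad(i<k). \tag{2.5}$$

*For $k\ge1$, set*

$$p_k=\nu_{k-1}g_1^k+g_2^k,\qquad \Gamma_k=g_1^k-\frac{Y_{k-1}p_k}{\kappa_{k-1}},\qquad D_k=\frac{p_k-\psi_k\Gamma_kY_{k-1}}{\kappa_{k-1}}. \tag{2.6}$$

*If $D_k\ne0$ and $\bar s^k=\alpha_k\bar d^k$, then*

$$\bar d^k=-D_k(\nu_k,1)^T,\qquad \Delta_k=\frac{\psi_k\Gamma_k}{D_k},\qquad r_k=\frac{p_k}{\kappa_{k-1}D_k}. \tag{2.7}$$

**Proof.** Let $v=(\nu_{k-1},1)^T$ and $b=(1,0)^T-(Y_{k-1}/\kappa_{k-1})v$. Then

$$H_{i,k-1}=vv^T/\kappa_{k-1}+\psi_{i,k-1}\,bb^T. \tag{2.8}$$

Indeed, both sides are symmetric, map $\bar y^{k-1}$ to $\bar s^{k-1}$, and have the same quadratic form at $n_{k-1}$. The vectors $\bar y^{k-1}$ and $n_{k-1}$ are independent because $\kappa_{k-1}\neq0$.

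Since $n_k\perp\bar s^k$, the update with pair $k$ leaves $n_k^THn_k$ unchanged. Now $n_k^Tv=-\Delta_k$ and $n_k^Tb=r_k$, which gives (2.5). Applying (2.8) to $\bar g^k$ gives $\bar d^k=-D_kv-\psi_k\Gamma_k(1,0)^T$, and (2.7) follows. □

## 3. Nonconvergence analysis

Fix $m\ge5$. Let $\gamma$ be a large number, and put

$$\ell=\lfloor m/2\rfloor,\qquad \eta=\frac1{250\,\ell},\qquad \varepsilon=e^{-\gamma},\qquad t_j=0.9^{\,j-1}\varepsilon .$$

All asymptotic notation refers to $\gamma\to\infty$ with $m$ fixed, and is uniform in the iteration index and in the parameters $z$ introduced below. We write $A\sim A'$ if $A/A'\to1$, and $A\asymp A'$ if the ratio lies between positive constants. Note that $\gamma^Ct_j=o(1)$ for every fixed $C$.

The objective is

$$f(x)=x_1+\tfrac12(x_1^2+x_2^2)+x_3(x_1-x_2)-x_4(x_1+hx_2)+\tfrac\gamma2(x_3^2+x_4^2)+qx_3+\gamma x_4 \tag{3.1}$$

on the box $[-B,B]^2\times[0,\varepsilon]\times[0,1]$. The starting point is

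$$x^0=(-\varepsilon,\ \varepsilon+h+\omega,\ \varepsilon,\ 1),\qquad h=\omega(1-K_0).$$

Here $\omega$ will be close to $1$ and $K_0>0$ will be small. Hence $f$ is strongly convex for large $\gamma$. The numbers $q$ and $B$ are chosen last.

We first study a *model run*, in which the decisions of the algorithm are prescribed and no projection is made:

- Variables 1 and 2 are free, and $4\in L^k$ for all $k$.
- We have $3\in U^k$ for $k=0,1$, and $3\in L^k$ afterwards.
- The steplengths are $\alpha_0=1$, $\alpha_{2j}=0.1$ for $j\ge1$, and $\alpha_{2j+1}=a_j$ for $j\ge0$, with $a_j$ specified below.

The model run does not depend on $q$ or $B$. At the end we show that it is the actual run.

Direct substitution gives $\bar g^0=(0,\omega)^T$, $x^1=(-\varepsilon,\varepsilon+h,\varepsilon,0)$ and $\bar g^1=(1,h)^T$. Thus

$$\nu_0=0,\qquad Y_0=-1/\omega,\qquad \kappa_0=K_0. \tag{3.2}$$

For $k\ge1$ we have $\bar y^k=\bar s^k+s_3^k(1,-1)^T$. With $\iota_1=0$ and $\iota_k=x_3^k/D_k$ for $k\ge2$, it follows that

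$$Y_k=\nu_k+\iota_k,\qquad \kappa_k=1+\nu_k^2-(1-\nu_k)\iota_k,\qquad p_{k+1}=p_k+\Delta_kg_1^k-\alpha_kD_k\kappa_k. \tag{3.3}$$

Iterations $2j$ and $2j+1$ form *cycle* $j$. We abbreviate

$$E_j=\Delta_{2j},\qquad K_j=\kappa_{2j},\qquad \rho_j=r_{2j+1}.$$

We now set target values for these quantities. Call $j\ge1$ *small* if $j\equiv1\pmod\ell$. Given positive numbers $c_1,c_2,\dots$, let

$$\hat E_j=\gamma c_jt_j,\qquad \hat P_j=\hat E_{j+1}t_{j+1},\qquad a_0=\hat P_0^2 .$$

For $j\ge1$, define $\hat S_j$ and $a_j$ recursively by the following table.

| Type of $j$ | Condition | $\hat S_j$ | $a_j$ |
|---|---|---|---|
| A | $\ell\nmid j$ | $\hat E_j$ | $\hat P_j^2/\hat E_j^2$ |
| B | $\ell\mid j$, $m$ even | $\hat R_j$ | $\hat P_j^2/\hat R_j^2$ |
| C | $\ell\mid j$, $m$ odd | $\hat E_j$ | $\hat P_j\hat E_j^2/\hat R_j^2$ |

Here

$$\hat K_j=\sqrt{a_j}\,\hat S_j,\qquad \hat\rho_j=\sqrt{a_j}/\hat S_j,\qquad \hat R_j=\hat\rho_{j-1}\cdots\hat\rho_{j-\ell+1}\quad(\ell\mid j).$$

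The numbers $\hat S_j^2$ and $\hat P_j$ are the targets for $\psi_{2j+1}$ and $\psi_{2j+2}$. The first lemma makes the $a_j$ compatible with backtracking.

**Lemma 3.1.** *For large $\gamma$, the $c_j$ can be chosen so that every $a_j$ is an integer power of ten, $c_j\asymp\gamma^{-1/4}$ for small $j$, $c_j\asymp1$ for all other $j$, and*

$$0.5\le\tau_j:=\sum_{i\ge j}0.9^{\,i-j}c_i\le0.89\qquad(j\ge1). \tag{3.4}$$

**Proof.** Each $a_j$ is a positive multiple of a monomial in $c_1,\dots,c_{j+1}$ with integer exponents, and the exponent of $c_{j+1}$ is positive. We can therefore choose $c_1^*,c_2^*,\dots$ successively so that all $a_j$ equal $1$.

All exponents are even, except that of $c_{j+1}$ in type C, where $j+1$ is small. Call $c_j$ admissible if $c_j/c_j^*$ is an integer power of $10$ for small $j$, or of $\sqrt{10}$ for other $j$. Admissible values make every $a_j$ a power of ten.

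Fix $J$, put $\tau_{J+1}=0.8$, and work backwards with $\tau_j=c_j+0.9\tau_{j+1}$. If $j$ is not small, take the largest admissible $c_j$ with $\tau_j\le0.89$. Given $\tau_{j+1}\in[0.5,0.89]$, we obtain

$$c_j>\frac{0.89-0.9\tau_{j+1}}{\sqrt{10}}>0.028,\qquad \tau_j>\frac{0.89}{\sqrt{10}}+0.45\Big(1-\frac1{\sqrt{10}}\Big)>0.58 .$$

If $j$ is small, take the admissible $c_j$ in $(\gamma^{-1/4}/10,\gamma^{-1/4}]$. Since $\ell\ge2$, we then have $\tau_{j+1}>0.58$, so again $\tau_j\in[0.5,0.89]$.

As $J$ varies, each $c_j$ takes finitely many values. A diagonal argument with $J\to\infty$ completes the proof. □

Fix such a sequence. For type A we have $\hat\rho_j\asymp\gamma^{-1/2}$ if $j$ is small, and $\hat\rho_j\asymp\gamma^{-1}$ otherwise. Hence $\hat R_j\asymp\gamma^{3/2-\ell}$, and

$$\begin{aligned}
&\text{A:}\quad \hat K_j=\hat P_j\asymp\gamma t_j^2;\\
&\text{B:}\quad \hat K_j=\hat P_j\asymp\gamma^{3/4}t_j^2,\qquad \hat\rho_j=O(\gamma^{2\ell}t_j^2);\\
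&\text{C:}\quad \hat\rho_j^2\hat R_j^2=\hat P_j\asymp\gamma^{3/4}t_j^2,\qquad \hat K_j=o(t_j^2).
\end{aligned} \tag{3.5}$$

In every case $\hat K_j=O(\gamma t_j^2)$, $\hat\rho_j=o(1)$, $\hat E_j\le\hat S_j$ and $a_j=\hat K_j\hat\rho_j$. In particular $\sum a_j=o(1)$, so $x_3^{2j}\sim t_j$ for $j\ge1$.

Two parameters will keep the run near its targets. For $z\in Z_0=[-1,1]^2$, put

$$\omega=e^{2\eta z_2},\qquad K_0=(1+\eta z_1/4)\sqrt{a_0}/\omega,\qquad \Phi_0(z)=z.$$

For $j\ge1$, let $\delta_j=\ln(\psi_{2j}/\hat P_{j-1})$, and define $\Phi_j=(\Phi_j',\Phi_j'')$ on $Z_{j-1}$ by

$$K_j=(1+\eta\Phi_j'/4)\sqrt{a_j\psi_{2j+1}},\qquad \Phi_j''=\delta_i/\eta, \tag{3.6}$$

where $i$ is the largest small index not exceeding $j$. To make $\Phi_j$ defined on all of $Z_{j-1}$, we evaluate (2.5)–(2.7) and (3.3) at iteration $2j$ with $p_{2j}$ replaced by its nearest point $\tilde p$ in $[t_j/2,2t_j]$. Finally, set

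$$Z_j=\{z\in Z_{j-1}:\|\Phi_j(z)\|_\infty\le1\}.$$

We shall see that the replacement has no effect on $Z_j$. On $Z_j$ we write $\chi_j=\ln(1+\eta\Phi_j'/4)$, so that $|\chi_j|\le\eta/3$.

**Lemma 3.2.** *If $\gamma$ is large enough, the following hold for all $j\ge0$.*

*(a) On $Z_j$ the model run is defined up to $x^{2j+2}$ and all its pairs have positive curvature. The map $\Phi_{j+1}$ is continuous on $Z_j$.*

*(b) On $Z_j$ we have $g_1^k\sim1$ and $\nu_k=O(\gamma\varepsilon)$ for $1\le k\le2j+1$. Moreover, $\Delta_{2j+1}=O(\gamma t_j^2)$, $p_{2j+1}/t_j\to+\infty$, and*

$$a_jD_{2j+1}\sim e^{-2\chi_j}p_{2j+1},\qquad p_{2j+2}=\big(1-e^{-2\chi_j}+o(1)\big)p_{2j+1}. \tag{3.7}$$

*If $j\ge1$, then also*

$$D_{2j}\sim p_{2j}\sim t_j,\qquad p_{2j+1}\sim E_j\sim e^{\delta_j}\hat E_j,\qquad |\delta_j|\le\eta+o(1). \tag{3.8}$$

*(c) On $Z_{j+1}$ we have $\chi_j=o(1)$.*

*(d) On $Z_j$, $\Phi_j'=\pm1$ implies $\pm\Phi_{j+1}'\ge1$. There is a sign $\varsigma_j$, independent of $z$, such that $\Phi_j''=\pm1$ implies $\pm\varsigma_j\Phi_{j+1}''\ge1$.*

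**Proof.** We use induction on the cycle. For the completed cycles $i\ge1$ we carry the bounds

$$\begin{gathered}
E_i/\hat E_i,\quad K_i/\hat K_i,\quad \rho_i/\hat\rho_i,\quad \psi_{2i+2}/\hat P_i\ \in[\tfrac12,2],\\
|\Delta_{2i+1}|\le2K_i,\qquad 0<\iota_{2i+1}\le K_i,\qquad |s_2^{2i}|+|s_2^{2i+1}|\le4\hat E_i .
\end{gathered} \tag{3.9}$$

Every error term below is bounded using (3.9), geometric sums, and at most $m$ consecutive cycles. Thus the constants do not grow with $j$.

*The first cycle.* By (3.2) and Lemma 2.1, $p_1=h\sim\omega$, $\psi_1=1$ and $\Gamma_1=1/K_0$. Therefore

$$D_1\sim\frac1{\omega K_0^2},\qquad \Delta_1\sim\omega K_0,\qquad \rho_0\sim\psi_2\sim\omega^2K_0=O(\gamma\varepsilon^2).$$

With (3.3) and the definition of $K_0$, this proves (b) for $j=0$. It also gives

$$\delta_1=2\eta z_2+\chi_0+o(1). \tag{3.10}$$

*The even iteration.* Let $j\ge1$ and $z\in Z_{j-1}$. Summing (3.9) and including the first cycle gives $\nu_{2j-1}=O(\gamma\varepsilon)$ and $x_1^{2j}=o(1)$. Hence

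$$g_1^{2j}\sim1,\qquad \kappa_{2j-1}\sim1,\qquad Y_{2j-1}=o(1),\qquad \psi_{2j}=O(\gamma t_j^2).$$

Formulas (2.6), (2.7) and (3.3) now yield

$$\Gamma_{2j}\sim1,\quad D_{2j}\sim\tilde p,\quad r_{2j}\sim1,\quad E_j\sim\psi_{2j}/\tilde p,\quad K_j=1-t_j/\tilde p+o(1).$$

By (2.5), $0<\psi_{2j+1}=O(1)$. Thus $\Phi_j$ is continuous on $Z_{j-1}$, and $\sqrt{a_j\psi_{2j+1}}=o(1)$.

If $p_{2j}\le t_j/2$, then $K_j=-1+o(1)$ and $\Phi_j'<-1$. If $p_{2j}\ge2t_j$, then $K_j=\frac12+o(1)$ and $\Phi_j'>1$. Together with (b) for $j-1$, this proves (c) and the first claim of (d) for $j-1$.

From now on let $z\in Z_j$. Then $\tilde p=p_{2j}$ and $0<K_j=o(1)$. It follows that $p_{2j}\sim t_j$, $Y_{2j}\sim1$ and $E_j\sim e^{\delta_j}\hat E_j$.

Let $i$ be the largest small index not exceeding $j$, so that $|\delta_i|\le\eta$. Cycles $i,\dots,j-1$ have type A. Apply to them (c) and the relations (3.14) and (3.15) below, which are already established for earlier cycles. We obtain $\delta_j=\delta_i+o(1)$ and, when $\ell\mid j$,

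$$R_j:=\rho_{j-1}\cdots\rho_{j-\ell+1}\sim e^{-(\ell-1)\delta_j}\hat R_j. \tag{3.11}$$

Since $t_j=o(E_j)$, (3.3) gives $p_{2j+1}\sim E_j$. This proves (3.8).

*The effect of the memory.* Expand (2.5) over the stored pairs. Even iterations contribute factors $r_{2i}^2\sim1$, and odd iterations contribute factors $\rho_i^2=o(1)$.

The additive terms from a stored cycle $i<j$ are $O(K_i)$ and, for $i\ge1$, $O(\rho_i^2E_i^2)=O(a_i)$. Both are $O(\gamma t_j^2)$, whereas $E_j^2$ is at least of order $\gamma^{3/2}t_j^2$. Counting the odd iterations in the memory, we find

$$\psi_{2j+1}\sim E_j^2+\prod_{i=1}^{\lfloor(m-1)/2\rfloor}\rho_{j-i}^2, \tag{3.12}$$

with the convention $\rho_i=1$ for $i<0$.

By (3.5) and (3.9), a product of this kind is $o(t_j^2)$ if it contains $\rho_0^2$ or a factor of type B. If $m$ is odd, a product of $\ell$ consecutive factors with positive indices contains each residue modulo $\ell$ once, and is therefore $O(\gamma^{3/4}t_j^2)$. Consequently,

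$$\psi_{2j+1}\sim E_j^2\quad\text{(types A and C)},\qquad \psi_{2j+1}\sim R_j^2\quad\text{(type B)}. \tag{3.13}$$

*The odd iteration.* By (3.6) and (3.13), $K_j\asymp\hat K_j$ and $K_j/\psi_{2j+1}\asymp\hat\rho_j=o(1)$. Also $g_1^{2j+1}\sim1$, so $\Gamma_{2j+1}\sim-p_{2j+1}/K_j$. Lemma 2.1 gives

$$\rho_j\sim\frac{K_j}{\psi_{2j+1}},\qquad D_{2j+1}=\frac{p_{2j+1}}{K_j\rho_j},\qquad \Delta_{2j+1}=\frac{(\rho_j-1)K_j}{Y_{2j}}\sim-K_j.$$

Hence $0<\iota_{2j+1}\le K_j$ and $\kappa_{2j+1}\sim1$. Moreover, $a_j/(K_j\rho_j)\sim e^{-2\chi_j}$ by (3.6). This proves (3.7). From (3.11) and (3.13) we also obtain

$$\begin{aligned}
&\text{A, C:}&K_j&\sim e^{\chi_j+\delta_j}\hat K_j,&\rho_j&\sim e^{\chi_j-\delta_j}\hat\rho_j;\\
&\text{B:}&K_j&\sim e^{\chi_j-(\ell-1)\delta_j}\hat K_j,&\rho_j&\sim e^{\chi_j+(\ell-1)\delta_j}\hat\rho_j.
\end{aligned} \tag{3.14}$$

Expand (2.5) once more. The last additive term is asymptotic to $K_j$, and the earlier ones sum to $O(\rho_j^2E_j^2)=o(K_j)$. For either parity of $m$ this gives

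$$\psi_{2j+2}\sim K_j+\prod_{i=0}^{\ell-1}\rho_{j-i}^2 .$$

By (3.5) and the product bounds above, the first term dominates in types A and B, and the second in type C. Therefore

$$\delta_{j+1}=o(1)+\begin{cases}\chi_j+\delta_j&\text{(A)},\\ \chi_j-(\ell-1)\delta_j&\text{(B)},\\ 2\chi_j-2\ell\delta_j&\text{(C)}.\end{cases} \tag{3.15}$$

Since $(2\ell+1)\eta\le0.01$, these estimates restore (3.9) for cycle $j$ and close the induction.

It remains to prove the second claim of (d). For $j=0$ it follows from (3.10) with $\varsigma_0=1$. In type A we have $\Phi_{j+1}''=\Phi_j''$. In types B and C we have $\Phi''_{j+1}=\delta_{j+1}/\eta$ and $\delta_j=\eta\Phi_j''+o(1)$. Because $m\ge5$, the coefficient of $\delta_j$ in (3.15) is at most $-2$, while $2|\chi_j|\le2\eta/3$. The claim follows with $\varsigma_j=-1$. □

The next lemma is an instance of the degree argument for covering relations (see [13]). We include its short proof.

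**Lemma 3.3.** *For large $\gamma$, the sets $Z_j$ have a common point.*

**Proof.** Let $V_0=(-1,1)^2$ and $V_j=\{z\in V_{j-1}:\|\Phi_j(z)\|_\infty<1\}$. These sets are open, and $\overline{V_j}\subset Z_j$. We claim that $\|\Phi_j\|_\infty=1$ on $\partial V_j$, and that the Brouwer degree $\deg(\Phi_j,V_j,0)$ is $\pm1$. This is clear for $j=0$.

Assume the claim for $j$. At each point of $\partial V_j$, one component of $(\Phi_j',\varsigma_j\Phi_j'')$ equals $\pm1$. By Lemma 3.2(d), the same component of $\Phi_{j+1}$ has the same sign and modulus at least one. The linear homotopy between the two maps therefore has no zero on $\partial V_j$, so $\deg(\Phi_{j+1},V_j,0)=\pm1$. All zeros of $\Phi_{j+1}$ in $\overline{V_j}$ lie in $V_{j+1}$, and excision gives the same degree there.

A point of $\overline{V_{j+1}}$ with $\|\Phi_{j+1}\|_\infty<1$ cannot lie on $\partial V_j$, so it belongs to $V_{j+1}$. This proves the claim for $j+1$. Thus the $Z_j$ are nonempty, compact and nested. □

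We can now prove the main result.

**Theorem 3.1.** *For every $m\ge5$ there are a strongly convex quadratic problem (1.1) in four variables and a feasible starting point with the following properties.*

*(i) The solution $x^\circ$ is strictly complementary. Its free set is $\{1,2\}$, and the reduced Hessian is the identity.*

*(ii) Algorithm 2.1, in exact arithmetic, has $F^k=\{1,2\}$ and $(\bar y^k)^T\bar s^k>0$ for all $k$.*

*(iii) The iterates converge to a nonstationary point, and for all $k$,*

$$f(x^k)-f(x^\circ)>\tfrac13,\qquad \|[x^k-g^k]^+-x^k\|>\tfrac12. \tag{3.16}$$

**Proof.** Take $\gamma$ large and $z\in\bigcap Z_j$. By Lemma 3.2, the model run is infinite, its pairs have positive curvature, and $\chi_j=o(1)$ for all $j$. Its steps are summable, so $x^k\to x^*$, with $x_3^*=x_4^*=0$. Since $a_0D_1\sim\omega$, both $x_1^*$ and $x_2^*$ are $o(1)$.

Choose $q=x_2^*-x_1^*$. Then

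$$g_3^k=(x_1^k-x_1^*)-(x_2^k-x_2^*)+\gamma x_3^k. \tag{3.17}$$

For $j\ge1$, put $T_j=(\gamma t_j)^{-1}\sum_{i\ge j}E_i$. From (3.4), (3.8) and $\eta\le0.002$ we get

$$0.497\le T_j\le0.895. \tag{3.18}$$

By (3.7) and (3.8),

$$x_2^{2j}-x_2^*=\sum_{i\ge j}(0.1D_{2i}+a_iD_{2i+1})\sim\gamma t_jT_j .$$

Also $x_1^{2j}-x_1^*=o(t_j)$, because $\nu_k=O(\gamma\varepsilon)$. Hence (3.17) gives

$$g_3^{2j}=\gamma t_j(1-T_j+o(1)),\qquad g_3^{2j+1}=\gamma t_j(0.9-T_j+o(1)). \tag{3.19}$$

*The active sets.* By (3.18) and (3.19), $x_3^k<10^{-5}g_3^k$ for all $k\ge2$. For $k=0,1$ we have $x_3^k=\varepsilon$, with $g_3^0=-2\omega+o(1)$ and $g_3^1=-\omega+o(1)$. Furthermore, $g_4^k\ge\gamma-O(1)$ for all $k$. Thus (2.1) classifies variables 3 and 4 as prescribed.

Choose $B$ so large that the level set $\{x\in\mathbb R^4:f(x)\le f(x^0)\}$ lies in $\{|x_1|,|x_2|<B\}$, and that $|x_i^k|+|g_i^k|<B$ for $i=1,2$ and all $k$. Then variables 1 and 2 are always free.

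*The steplengths.* Without projection, (2.4) is equivalent to

$$\alpha\le\alpha_k^{\max}:=1.8\,\frac{-(g^k)^Td^k}{(d^k)^T\nabla^2f\,d^k}.$$

Projection does not change the outcome of the test. Variables 3 and 4 remain feasible for $\alpha\le1$. A trial point that passes the unprojected test lies in the level set and needs no projection. A trial point that is clipped lies outside the level set and is rejected.

For $k=0$, the numerator of the fraction is $2\gamma+O(1)$ and the denominator is $\gamma+O(1)$. Hence $\alpha_0=1$.

For $k\ge1$ we have $-(\bar g^k)^T\bar d^k=D_k(p_k+\Delta_kg_1^k)$. If $k=2j\ge2$, then (3.8) and (3.19) give

$$-(g^k)^Td^k\sim t_jE_j+\gamma t_j^2(1-T_j)=\gamma t_j^2(1-0.9T_{j+1}),\qquad (d^k)^T\nabla^2f\,d^k\sim\gamma t_j^2 .$$

By (3.18), $0.3<\alpha_k^{\max}<0.999$. The search rejects $1$ and accepts $0.1$.

If $k=2j+1$, then $D_k\sim p_k/a_j$, and the terms involving variable 3 are negligible. Thus

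$$-(g^k)^Td^k\sim D_kp_k,\qquad (d^k)^T\nabla^2f\,d^k\sim D_k^2,\qquad \alpha_k^{\max}\sim1.8\,a_j .$$

Since $a_j<1$ is a power of ten, the search returns exactly $a_j$. By induction on $k$, the model run is the run of Algorithm 2.1. This proves (ii).

*The solution.* At $x^\circ=(-1-\varepsilon,\varepsilon,\varepsilon,0)$ the gradient is $(0,\,0,\,-1+o(1),\,\gamma+O(1))$. This proves (i). We have $f(x^\circ)=-\frac12+o(1)$, whereas $f(x^k)\ge f(x^*)=o(1)$. Finally, $g_2^0=\omega$ and $g_1^k\sim1$ for $k\ge1$. These facts give (iii). □

**Corollary 3.1.** *For the problem of Theorem 3.1 and every $N$, the starting points from which Algorithm 2.1 satisfies (3.16) for all $k\le N$ contain a set of positive volume.*

**Proof.** In the run above, every classification test, line search test and curvature test is decided by a strict inequality. The first $N$ iterates therefore depend continuously on the starting point in a neighborhood of $x^0$ relative to the box. The inequalities (3.16) are strict as well. □

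## 4. Conclusions

Theorem 3.1 does not contradict the convergence theorem of [11], because both of the assumed eigenvalue bounds fail along the run. Indeed, $n_{2j-1}^T\bar H^{2j}n_{2j-1}=\psi_{2j}\to0$ and $\|\bar H^{2j+1}\bar g^{2j+1}\|\ge D_{2j+1}\to\infty$ as $j\to\infty$. The theorem shows that, for reduced pairs, the assumption cannot be replaced by strong convexity, a quadratic objective, strict complementarity at the solution and correct identification of the free variables, even taken together. Restarting or skipping at pairs of nonpositive curvature does not help, since no such pair occurs. By Corollary 3.1, discarding a null set of starting points does not restore a finite iteration bound.

The result has four limitations.

1. It concerns reduced pairs. With full pairs, the eigenvalue bounds hold on strongly convex quadratics by [8].
2. It does not treat memory sizes $m\le4$ or other line search constants.
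3. It allows unrestricted backtracking. The experiments in [11] allow ten trials, and in our example such a search would find no acceptable step at the nonstationary point $x^1$.
4. It is an existence result in exact arithmetic, with constants that we have not tried to make moderate. We make no claim about how often the mechanism occurs in floating point computation.
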